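\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ub}{\overline{u}}
\newcommand{\vb}{\overline{v}}

\begin{document}
\title[Minimum cross-entropy on Wasserstein balls]{An elementary construction of minimum cross-entropy distributions on Wasserstein balls.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vargas and Velasco described the density of least cross-entropy, relative to a prior, in a Wasserstein ball around an empirical measure. We give a short proof of their theorem which uses no duality theorem. We find a critical point of one explicit function of $N+1$ real variables, and read off from it the optimal density, its transport to the sample and a certificate of optimality.
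\end{abstract}

\maketitle

\section{Introduction}

The principle of minimum cross-entropy updates a prior by changing it as little as the available information allows. Vargas and Velasco~\cite{VV} apply it when this information is a sample $x_1,\dots,x_N$ in a compact set $K\subseteq\RR^n$ with a metric $d$. For a prior density $p$ and a radius $\delta>0$ they study the problem
\[
\min\left\{H(q,p): q\in B_\delta(\mu)\right\},\qquad H(q,p):=\int_K q(x)\log\frac{q(x)}{p(x)}\,dx .
\]
Here $\mu:=\frac1N\sum_{i=1}^N\delta_{x_i}$ and $B_\delta(\mu):=\{\nu:\W(\nu,\mu)\leq\delta\}$. The Wasserstein distance $\W(\nu,\mu)$ is the infimum of the cost $\int d(x,y)\,d\pi(x,y)$ over transportation plans, that is, over probability measures $\pi$ on $K\times K$ with marginals $\nu$ and $\mu$. In this article we give an elementary proof of their description of the minimizer.

Some notation is needed to state it. Let $\Lambda:=\{\lambda\in\RR^N:\sum\lambda_i=0\}$, and for $\lambda\in\Lambda$ and $(u,v)\in\RR^2$ put
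\begin{gather*}
\phi_\lambda(x):=\min_{i}\{d(x,x_i)-\lambda_i\},\qquad
q_{\lambda,u,v}(x):=p(x)\exp\left[-1-v\phi_\lambda(x)-u\right],\\
D(\lambda,u,v):=-u-v\delta-\int_K q_{\lambda,u,v}(x)\,dx .
\end{gather*}
Our hypotheses on $K$, $d$ and $p$ are those of~\cite{VV} and are listed in Section~\ref{Sec: Prelim}.

\begin{theorem}[{\cite[Theorem 1.2]{VV}}]\label{thm: main}
The ball $B_\delta(\mu)$ contains exactly one density $q^*$ of minimum cross-entropy, and
\begin{equation}\label{eq: formula}
q^*(x)=p(x)\exp\left[-1-\vb\phi_{\lambda^*}(x)-\ub\right]
\end{equation}
for some $\lambda^*\in\Lambda$ and $(\ub,\vb)\in\RR^2$. These parameters have two further properties:
\begin{enumerate}
\item The function $(u,v)\mapsto D(\lambda^*,u,v)$ is strictly concave and $(\ub,\vb)$ is its only maximizer in the half-plane $v\geq0$.
\item If $p\notin B_\delta(\mu)$ then $(\lambda^*,\ub,\vb)$ is the only point of $\Lambda\times\RR^2$ satisfying~\eqref{eq: formula}. If $p\in B_\delta(\mu)$ then $q^*=p$, necessarily $(\ub,\vb)=(-1,0)$, and $\lambda^*$ is arbitrary.
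\end{enumerate}
\end{theorem}

Part $(2)$ spells out two qualifications which the statement in~\cite{VV} omits and without which $\lambda^*$ is not unique. The weights must be normalized, since a common shift of them can be absorbed by $\ub$, and they disappear from~\eqref{eq: formula} when the prior already lies in the ball.

The only earlier proof of Theorem~\ref{thm: main} that we know is the original one, which builds on work of Carlsson, Behroozi and Mihic~\cite{CBM} (see also~\cite{CW}). It uses Kantorovich duality to describe the ball by infinitely many moment inequalities, and results of Csisz\'ar~\cite{Csiszar} to obtain a positive minimizer. Infinite-dimensional Lagrange duality and the Riesz representation theorem then give a multiplier which is a measure on $\Lambda$, and a uniqueness lemma for transport weights is invoked to reduce this measure to a point mass. We need none of these results. Our argument has two steps:
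\begin{enumerate}
\item In the variables $a_i=u-v\lambda_i$ and $v$ the function $D$ tends to $-\infty$ at infinity. Setting its derivatives to zero at a maximum gives a density of the form~\eqref{eq: formula} and a transport from it to $\mu$ of cost $\delta$ (Section~\ref{Sec: Construction}).
\item The inequality $z\log z\geq z-1$ shows that every other density in the ball has larger cross-entropy (Section~\ref{Sec: Main}).
\end{enumerate}
The uniqueness of the parameters is then read off from~\eqref{eq: formula}.

The same two steps give the result behind the cutting plane algorithm of~\cite{VV}. Let $\Omega(\lambda)$ be the set of densities $q$ with $\int_K\phi_\lambda q\,dx\leq\delta$, let $\Gamma(\lambda):=\inf\{H(q,p):q\in\Omega(\lambda)\}$, and denote the weighted Voronoi regions by
\[
R_i(\lambda):=\{x\in K:\phi_\lambda(x)=d(x,x_i)-\lambda_i\}.
\]
If $p\in B_\delta(\mu)$ then $\Gamma$ vanishes identically, so we leave this case aside.

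\begin{theorem}[{\cite[Theorem 1.3]{VV}}]\label{thm: cutting}
Suppose that $p\notin B_\delta(\mu)$ and let $\lambda\in\Lambda$.
\begin{enumerate}
\item The function $D(\lambda,\cdot,\cdot)$ has a unique maximizer $(u,v)$ in the half-plane $v\geq0$, the maximum is $\Gamma(\lambda)$, and $\overline{q}_\lambda:=q_{\lambda,u,v}$ is the only minimizer of $H(\cdot,p)$ in $\Omega(\lambda)$.
\item The function $\Gamma$ is quasi-concave and attains its maximum only at $\lambda^*$.
\item If $\lambda\neq\lambda^*$ and $g_i:=\frac1N-\int_{R_i(\lambda)}\overline{q}_\lambda\,dx$ then $\langle g,\lambda^*-\lambda\rangle>0$.
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{thm: cutting} in Section~\ref{sec: cutting}. Section~\ref{Sec: Example} contains a remark on computation and an example with disconnected $K$, where the uniqueness lemma mentioned above fails and our proof still applies.

\section{Preliminaries on cross-entropy and weighted Voronoi regions}
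\label{Sec: Prelim}

Our method combines three known ideas. Finding regions of prescribed mass by optimizing a function of their weights goes back to Aurenhammer, Hoffmann and Aronov~\cite{AHA}. It is carried out for the Euclidean distance in~\cite[Theorem 3]{HS} and for marginals penalized by an entropy in~\cite{BSW}. Using one variable for each sample point and one for the radius is standard in robust optimization over Wasserstein balls~\cite{MEK}. Finally, Lemma~\ref{lem: Gibbs} below is the classical way to verify that an exponential density minimizes cross-entropy (see~\cite{Csiszar}).

Several neighboring problems have also been studied. The version in which the transport cost is a penalty instead of a constraint is treated by convex duality in~\cite{DM} and~\cite{BBKRZ}. Optimality conditions on balls for the quadratic Wasserstein distance appear in~\cite[Section 5]{LBD}. The exponential form of a maximum entropy density in a Wasserstein ball is obtained in~\cite[Proposition 3.2]{BGM}, under the hypotheses that strong duality holds and that the dual optimum is attained.

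From now on $K$ is the closure of a nonempty bounded open subset of $\RR^n$, the metric $d$ is continuous, and $p$ is a continuous, strictly positive probability density. As in~\cite{VV} we require that
\begin{equation}\label{eq: ties}
\{x\in K:d(x,x_i)-d(x,x_j)=t\}\text{ is Lebesgue null for all $i\neq j$ and $t\in\RR$.}
\end{equation}
Thus the $x_i$ are distinct, and the regions $R_i(\lambda)$ cover $K$ and overlap in null sets. We identify densities which agree almost everywhere. Nonempty relatively open subsets of $K$ have positive measure, so continuous functions which agree almost everywhere agree everywhere. We write $L$ for the diameter of $(K,d)$.

\begin{lemma}\label{lem: phi}
Let $\lambda\in\Lambda$.
\begin{enumerate}
\item Every density in $B_\delta(\mu)$ belongs to $\Omega(\lambda)$.
\item We have $\phi_\lambda(x)-\phi_\lambda(y)\leq d(x,y)$, with equality if $y=x_k$ and $x\in R_k(\lambda)$.
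\item If $\lambda_k=\max_i\lambda_i$ then $x_k$ minimizes $\phi_\lambda$ and $R_k(\lambda)$ is a neighborhood of $x_k$ in $K$. In particular $\phi_\lambda$ is not constant.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Integrate $\phi_\lambda(x)\leq d(x,x_i)-\lambda_i$ against a plan from $q$ to $\mu$. Since $\sum\lambda_i=0$ this gives $\int_K\phi_\lambda q\,dx\leq\W(q,\mu)$.
$(2)$ The bound follows from the triangle inequality. For $x\in R_k(\lambda)$ we also have $\phi_\lambda(x)=d(x,x_k)-\lambda_k\geq d(x,x_k)+\phi_\lambda(x_k)$.
$(3)$ We have $\phi_\lambda\geq-\lambda_k=\phi_\lambda(x_k)$. At $x_k$, and hence nearby, the minimum defining $\phi_\lambda$ is attained only by the index $k$.
\end{proof}

\begin{lemma}\label{lem: Gibbs}
If $q\in\Omega(\lambda)$ and $v\geq0$ then $H(q,p)\geq D(\lambda,u,v)$. Equality holds if and only if $q=q_{\lambda,u,v}$ and $v\left(\delta-\int_K\phi_\lambda q\,dx\right)=0$.
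\end{lemma}

\begin{proof}
Write $r=q_{\lambda,u,v}$. Since $\log(p/r)=1+v\phi_\lambda+u$ is bounded and $\int_Kq\,dx=1$,
\[
H(q,p)-D(\lambda,u,v)=\int_K\left(q\log\frac qr-q+r\right)dx+v\left(\delta-\int_K\phi_\lambda q\,dx\right).
\]
The last term is nonnegative. The first integrand is nonnegative and vanishes only where $q=r$, because $z\log z\geq z-1$ with equality only at $z=1$.
\end{proof}

\section{Constructing a density and its transport to the sample}
\label{Sec: Construction}

The next Lemma produces a density in the ball for which Lemma~\ref{lem: Gibbs} is an equality. The function we maximize need not be differentiable at $v=0$, so we impose a constraint $v\geq\epsilon$ and then check that it is inactive.

\begin{lemma}\label{lem: critical}
If $p\notin B_\delta(\mu)$ then there are $\lambda^*\in\Lambda$, $\ub\in\RR$ and $\vb>0$ such that $q^*:=q_{\lambda^*,\ub,\vb}$ is a density in $B_\delta(\mu)$ with
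\[
\int_{R_i(\lambda^*)}q^*dx=\frac1N\quad\text{for all $i$}\qquad\text{and}\qquad\int_K\phi_{\lambda^*}q^*dx=\delta .
\]
\end{lemma}

\begin{proof}
For $v\geq0$ the substitution $a_i=u-v\lambda_i$ turns $D(\lambda,u,v)$ into the continuous function
\[
F(a,v):=-\frac1N\sum_{i=1}^Na_i-v\delta-\int_Kp(x)\exp\left[-1-\min_i\{a_i+v\,d(x,x_i)\}\right]dx .
\]
When $v>0$, every $a\in\RR^N$ comes from exactly one $(\lambda,u)\in\Lambda\times\RR$.

\emph{The maximum exists.} Let $m>0$ be the smallest of the masses that $p$ gives to the sets $\{x:d(x,x_i)<\delta/2\}$, and let $t_i:=a_i+v\delta/2$. The integral in $F$ is at least $me^{-1-t_i}$ for every $i$, so
\begin{equation}\label{eq: coercive}
F(a,v)\leq-\frac{v\delta}{2}-\frac1N\sum_{i=1}^N\left(t_i+me^{-1-t_i}\right).
\end{equation}
The function $t+me^{-1-t}$ is bounded below and tends to $+\infty$ as $|t|\to\infty$. Hence $F\to-\infty$ as $(a,v)\to\infty$ with $v\geq0$. Put $\epsilon:=(\W(p,\mu)-\delta)/L^2>0$, choose a maximizer of $F$ on the closed set $\{v\geq\epsilon\}$, and let $(\lambda^*,\ub,\vb)$ be the corresponding triple.

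\emph{The derivatives give a transport.} Fix $(a,v)$ with $v>0$. By~\eqref{eq: ties}, for almost every $x$ the minimum in $F$ is attained by a single index, the one with $x\in R_i(\lambda)$. The integrand is locally Lipschitz in $(a,v)$, uniformly in $x$, so dominated convergence gives
\[
\frac{\partial F}{\partial a_i}=\int_{R_i(\lambda)}q_{\lambda,u,v}\,dx-\frac1N,\qquad
\frac{\partial F}{\partial v}=\sum_{i=1}^N\int_{R_i(\lambda)}d(x,x_i)\,q_{\lambda,u,v}\,dx-\delta .
\]
At the maximizer $\partial F/\partial a_i=0$ and $\partial F/\partial v\leq0$. Thus $q^*$ is a density which gives mass $1/N$ to each $R_i(\lambda^*)$. Sending $R_i(\lambda^*)$ to $x_i$ defines a plan $\pi$ from $q^*$ to $\mu$, and since $\sum\lambda_i^*=0$ its cost is
\begin{equation}\label{eq: cost}
\int_K\phi_{\lambda^*}q^*dx=\sum_{i=1}^N\int_{R_i(\lambda^*)}d(x,x_i)\,q^*dx\leq\delta .
\end{equation}
In particular $q^*\in B_\delta(\mu)$.

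\emph{The constraint is inactive.} Since $q^*$ and $p$ are both densities, $q^*\leq p$ at some point. By Lemma~\ref{lem: phi} part $(2)$ the function $\log(q^*/p)$ varies by at most $\vb L$ on $K$. Hence $sq^*\leq p$ everywhere, where $s:=e^{-\vb L}<1$. It follows that $s\pi+(p-sq^*)\otimes\mu$ is a plan from $p$ to $\mu$, and therefore
\[
\W(p,\mu)\leq s\delta+(1-s)L<\delta+\vb L^2 .
\]
This says that $\vb>\epsilon$. So $\partial F/\partial v=0$ at the maximizer and~\eqref{eq: cost} is an equality.
\end{proof}

\section{Characterizing minimum cross-entropy distributions in Wasserstein balls}
\label{Sec: Main}

It remains to compare this density with the others in the ball and to recover its parameters.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
If $p\notin B_\delta(\mu)$ take $(\lambda^*,\ub,\vb)$ from Lemma~\ref{lem: critical}. Otherwise take $(\ub,\vb)=(-1,0)$ and any $\lambda^*\in\Lambda$. In both cases $q^*:=q_{\lambda^*,\ub,\vb}$ lies in $B_\delta(\mu)$ and meets the equality conditions of Lemma~\ref{lem: Gibbs}. By that Lemma and Lemma~\ref{lem: phi} part $(1)$, every density $q\in B_\delta(\mu)$ and every $(u,v)$ with $v\geq0$ satisfy
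\[
H(q,p)\geq D(\lambda^*,\ub,\vb)=H(q^*,p)\geq D(\lambda^*,u,v),
\]
and the first inequality is strict unless $q=q^*$. So $q^*$ is the unique minimizer and $(\ub,\vb)$ is a maximizer.

$(1)$ For any $\lambda\in\Lambda$ the function $\phi_\lambda$ is not constant, so distinct pairs $(u,v)$ give distinct continuous functions $u+v\phi_\lambda$. The strict convexity of the exponential then makes $D(\lambda,\cdot,\cdot)$ strictly concave, and it has at most one maximizer in the half-plane.

$(2)$ Suppose that $q_{\lambda,u,v}=q^*$ for some $(\lambda,u,v)\in\Lambda\times\RR^2$, that is,
\begin{equation}\label{eq: same}
u+v\phi_\lambda=\ub+\vb\phi_{\lambda^*}\quad\text{on $K$.}
\end{equation}
If $p\in B_\delta(\mu)$ the right-hand side is the constant $-1$, which forces $(u,v)=(-1,0)$. Assume now that $p\notin B_\delta(\mu)$, so that $\vb>0$ and every $R_i(\lambda^*)$ has positive measure. Choose $k$ with $\lambda_k=\max_i\lambda_i$. For $x\neq x_k$ equation~\eqref{eq: same} gives
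\[
v\,\frac{\phi_\lambda(x)-\phi_\lambda(x_k)}{d(x,x_k)}=\vb\,\frac{\phi_{\lambda^*}(x)-\phi_{\lambda^*}(x_k)}{d(x,x_k)} .
\]
By Lemma~\ref{lem: phi} both quotients are at most one and the left one is nonnegative. Taking $x\in R_k(\lambda^*)$ makes the right quotient equal to one, so $v\geq\vb$. Taking $x$ in the neighborhood $R_k(\lambda)$ of $x_k$ makes the left quotient equal to one, so $v\leq\vb$.

Thus $v=\vb$, and on $R_i(\lambda^*)\cap R_j(\lambda)$ equation~\eqref{eq: same} reads
\[
\vb\left(d(x,x_i)-d(x,x_j)\right)=(u-\vb\lambda_j)-(\ub-\vb\lambda_i^*).
\]
By~\eqref{eq: ties} this intersection is null when $j\neq i$. Hence $R_i(\lambda^*)$ meets $R_i(\lambda)$, and $u-\vb\lambda_i=\ub-\vb\lambda_i^*$ for every $i$. Averaging over $i$ gives $u=\ub$, and then $\lambda=\lambda^*$.
\end{proof}

\subsection{Cutting planes for the optimal weights.}\label{sec: cutting}
Theorem~\ref{thm: cutting} now follows quickly. The arguments for quasi-concavity and for the separating halfspace are adapted from~\cite{VV}.

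\begin{proof}[Proof of Theorem~\ref{thm: cutting}]
$(1)$ A maximizer $(u,v)$ exists by~\eqref{eq: coercive} and is unique by strict concavity. Its first order conditions are $\int_K\overline{q}_\lambda\,dx=1$ and $\int_K\phi_\lambda\overline{q}_\lambda\,dx\leq\delta$, with equality if $v>0$. The claim follows from Lemma~\ref{lem: Gibbs}.

$(2)$ Since $\phi_\lambda(x)$ is concave in $\lambda$, we have $\Omega(\lambda)\subseteq\Omega(\lambda')\cup\Omega(\lambda'')$ whenever $\lambda$ lies on the segment from $\lambda'$ to $\lambda''$. Hence $\Gamma$ is quasi-concave. Since $q^*\in\Omega(\lambda)$, we have $\Gamma(\lambda)\leq H(q^*,p)=\Gamma(\lambda^*)$. Equality forces $\overline{q}_\lambda=q^*$ by part $(1)$, and then $\lambda=\lambda^*$ by Theorem~\ref{thm: main}.

$(3)$ If $\lambda\neq\lambda^*$ then $H(\overline{q}_\lambda,p)<\Gamma(\lambda^*)$, so $\overline{q}_\lambda\notin\Omega(\lambda^*)$. On $R_i(\lambda)$ we have $\phi_{\lambda^*}\leq\phi_\lambda+\lambda_i-\lambda_i^*$, and therefore
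\[
\delta<\int_K\phi_{\lambda^*}\overline{q}_\lambda\,dx\leq\delta+\sum_{i=1}^N(\lambda_i-\lambda_i^*)\left(\frac1N-g_i\right)=\delta+\langle g,\lambda^*-\lambda\rangle .\qedhere
\]
\end{proof}

\section{A computational remark and an example}
\label{Sec: Example}

\begin{remark}
The function $F$ is concave in all of its $N+1$ variables, because its integrand is $p$ times a maximum of exponentials of affine functions of $(a,v)$. By Lemma~\ref{lem: Gibbs} and Theorem~\ref{thm: main}, when $p\notin B_\delta(\mu)$ its only maximizer with $v\geq\epsilon$ corresponds to $(\lambda^*,\ub,\vb)$. All the parameters of $q^*$ can thus be found by a single concave maximization, with the gradient computed in the proof of Lemma~\ref{lem: critical}.
\end{remark}

\begin{example}
Let $x_1,x_2\in\RR^2$ be at Euclidean distance $10$, let $K$ be the union of the closed unit discs around them, and let $p$ be uniform. Then $\W(p,\mu)=2/3$. For $\delta<2/3$, symmetry and Theorem~\ref{thm: main} give $\lambda^*=0$. If $\lambda=(t,-t)$ with $|t|\leq1$ then the regions $R_i(\lambda)$ are the two discs, so
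\[
\int_K\phi_\lambda q^*dx=\delta=\W(q^*,\mu).
\]
All of these $\lambda$ maximize $\int_K\phi_\lambda q^*dx$ over $\Lambda$, although $q^*$ is strictly positive. The uniqueness of transport weights stated in~\cite[Lemma 3.1(4)]{VV} therefore fails for this $K$. The vector $\lambda^*$ in~\eqref{eq: formula} is nevertheless unique, since changing $t$ changes the ratio of the masses that $q_{\lambda,\ub,\vb}$ gives to the two discs.
\end{example}

\end{document}
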